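# The spatial sign covariance matrix with arbitrary location

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every distribution, the spatial sign covariance matrix satisfies the dimension-free matrix Bernstein inequality at all locations simultaneously. In this sense no location estimator can overfit it. Examples show that the logarithmic factor is optimal, and that the result fails for trimmed signs and for data-dependent scales.

## 1. Introduction

Let $H$ be $\mathbb R^p$, $p\ge2$, or an infinite-dimensional separable real Hilbert space, with norm $|\cdot|$ and inner product $x^Ty$. Write $s(x)=x/|x|$ for the *spatial sign*, with $s(0)=0$. Given a distribution $F$ on $H$ and an i.i.d. sample $\mathbb X_n=(X_1,\dots,X_n)$ from it, the population and sample *spatial sign covariance matrices* (SSCM) at $t\in H$ are
$$
S(F,t)=E\{s(X_1-t)s(X_1-t)^T\},\qquad S_n(\mathbb X_n,t)=\frac1n\sum_{i=1}^n s(X_i-t)s(X_i-t)^T .
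$$
The main use of the SSCM is robust principal component analysis (Locantore et al., 1999; Visuri et al., 2000). We therefore measure errors in the spectral norm $\|\cdot\|$.

At a fixed $t$, the sample SSCM is an average of independent bounded matrices. For $\lambda\in(0,1]$ and $\delta\in(0,1)$, put
$$
L(\lambda)=\log\frac{e}{\lambda\delta},\qquad \Delta_n(\lambda)=\sqrt{\frac{\lambda L(\lambda)}n}+\frac{L(\lambda)}n .
$$
The matrix Bernstein inequality with effective rank (Minsker, 2017; Tropp, 2015, Ch. 7) gives, with probability at least $1-\delta$,
$$
\|S_n(\mathbb X_n,t)-S(F,t)\|\le C\Delta_n(\lambda),\qquad \lambda=\|S(F,t)\|. \tag{1}
$$
Here and below, $C$ is an absolute constant whose value may change. Unless $F$ has an atom at $t$, the SSCM has trace one and effective rank $\rho=1/\lambda$. So the relative error is small once $n\gg\rho\log\rho$, whatever $F$ and the dimension are.

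In practice $t$ is replaced by an estimate $t_n$ from the same data. Dürre, Vogel and Tyler (2014) studied this substitution for a general $t_n$. They proved consistency and asymptotic normality under conditions on the convergence of $t_n$ to a point $t$ and on inverse moments of $|X_1-t|$. Boente et al. (2019) extended these results to Hilbert spaces. High-dimensional work has concentrated on the spatial median in elliptical models, see Feng (2026).

We ask what remains if nothing is assumed about $t_n$. The location has $p$ free coordinates, and $p$ may be far larger than $n$. *Can a location chosen after seeing the data produce a principal component that the population does not have at that location, or hide one that it has?* There is reason to suspect so. The summands are discontinuous in $t$, and counting parameters as in Vapnik–Chervonenkis theory multiplies $L(\lambda)$ by a factor of order $p$. We show that the answer is nevertheless no: inequality (1) holds for all $t\in H$ at once, and only the constant changes.

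The closest results that are uniform in $t$ concern the *mean* of the spatial signs. They are due to Koltchinskii (1997) in fixed dimension, to Chakraborty and Chaudhuri (2014) on compact sets and finite-dimensional subspaces, and to Gnettner et al. (2026), who establish uniform consistency independently of the dimension. For the SSCM, even a uniform error bound of order $n^{-1/2}$ would require $n\gg\rho^2$, so the factor $\sqrt\lambda$ in (1) is essential. Feeding a dimension-free Rademacher bound for the signs into the theorem of Srebro et al. (2010) on smooth losses would give a one-sided inequality with such a factor, but with $\log^3n$ in place of $\log(e/\lambda)$. We are not aware of an earlier version of (1) that is uniform in the location.

Section 2 states the inequality and its consequences. Section 3 shows by examples what cannot be improved. The proofs are collected in the appendix.

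## 2. Finite-sample theory

The main result controls each direction according to its own sign variance.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $F$, $n$ and $\delta\in(0,1)$ there is an event of probability at least $1-\delta$ on which*
$$
\big|v^T\{S_n(\mathbb X_n,t)-S(F,t)\}v\big|\le C\Delta_n(\lambda)
$$
*for all $t\in H$, all unit vectors $v$ and all $\lambda\in(0,1]$ such that*
$$
\min\{v^TS(F,t)v,\ v^TS_n(\mathbb X_n,t)v\}\le\lambda .
$$

Three comments are in order.

(I) The distribution is unrestricted. It may have atoms, singularities or arbitrarily heavy tails.

(II) Since the event does not depend on $t$, any function $t_n$ of the data may be inserted. It need not converge. Since $\lambda$ may be taken from the sample SSCM, the bound is observable.

(III) Apply the theorem to $(X_i,0)\in H\times\mathbb R$, with locations $(t,u)$ and directions $(v,0)$. This gives the same inequality for
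$$
\frac1n\sum_{i=1}^n\frac{(X_i-t)(X_i-t)^T}{|X_i-t|^2+u^2},
$$
uniformly in both $t$ and the tuning constant $u$.

The second theorem translates the inequality into statements about the spectrum.

**Theorem 2.** *On the event of Theorem 1, the following hold for all $t\in H$.*

*(I) For every $\lambda\in(0,1]$ with $\lambda\ge\min\{\|S(F,t)\|,\|S_n(\mathbb X_n,t)\|\}$,*
$$
\|S_n(\mathbb X_n,t)-S(F,t)\|\le C\Delta_n(\lambda).
$$

*(II) For every unit vector $v$,*
$$
\Big|\sqrt{v^TS_n(\mathbb X_n,t)v}-\sqrt{v^TS(F,t)v}\Big|\le C\sqrt{\frac{\log(en/\delta)}n}.
$$
*For every $k$, the square roots of the $k$th largest eigenvalues of $S_n(\mathbb X_n,t)$ and $S(F,t)$ differ by at most the same amount.*

Part (II) answers the question of the introduction. At every location, all eigenvalues of larger order than $(\log n)/n$ are reproduced with small relative error.

If the target is the SSCM at a particular centre $\mu$, it remains to add the change of the deterministic function $S(F,\cdot)$.

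**Theorem 3.** *Let $\mu\in H$ and $\lambda=\|S(F,\mu)\|>0$. For an arbitrary estimator $t_n$, put*
$$
b_n=\int\min\Big\{1,\frac{|t_n-\mu|^2}{|x-\mu|^2}\Big\}\,dF(x),
$$
*where $0/0=0$. On the event of Theorem 1,*
$$
\|S_n(\mathbb X_n,t_n)-S(F,\mu)\|\le C\big\{\Delta_n(\lambda)+b_n+\sqrt{\lambda b_n}\big\}.
$$
*If $F$ is centrally symmetric about $\mu$, the term $\sqrt{\lambda b_n}$ can be omitted.*

Thus the known-location bound (1) is retained whenever $b_n=O\{L(\lambda)/n\}$. Under symmetry, the much weaker condition $b_n=O\{\Delta_n(\lambda)\}$ suffices. For example, let $F=N(\mu,I_p)$ with $p\ge3$, so that $\lambda=1/p$ and $b_n\le|t_n-\mu|^2/(p-2)$. A location error of order $(p\log p/n)^{1/4}$ is then permitted, while the sample mean has error of order $(p/n)^{1/2}$.

## 3. Examples

### 3.1. The logarithmic factor

Let $(N_1,\dots,N_k)$ be multinomial with $n$ trials and $k\ge2$ equally likely cells, and let $D=\max_j|N_j/n-1/k|$. By the central limit theorem, $\sqrt nD$ converges in law to $k^{-1/2}\max_j|g_j-\bar g|$, where the $g_j$ are independent standard normal. Hence
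$$
\liminf_{n\to\infty}\sqrt n\,ED\ \ge\ k^{-1/2}E\max_jg_j\ \ge\ C^{-1}\sqrt{(\log k)/k}. \tag{2}
$$
If $F$ is uniform on $\pm e_1,\dots,\pm e_k\in\mathbb R^k$, then $\|S(F,0)\|=1/k$ and $\|S_n(\mathbb X_n,0)-S(F,0)\|=D$. This classical example shows that the leading term in Theorem 2(I) is optimal even at a known location.

In Theorem 1 the logarithm is needed already in the plane, and there it is caused by the freedom of the location. Let $F$ be uniform on $(1,0),\dots,(k,0)$, and take $v=(0,1)^T$ and $t=(j,u)^T$. At the point $x=(i,0)^T$,
$$
\{v^Ts(x-t)\}^2=\frac{u^2}{u^2+(i-j)^2}\longrightarrow 1\{i=j\}\qquad(u\downarrow0).
$$
With $\lambda=2/k$, the supremum of the errors in Theorem 1 is therefore at least $D$. By (2), its expectation is at least a constant times $\sqrt{\lambda\log(e/\lambda)/n}$ for large $n$.

No such factor appears at a fixed $t\in\mathbb R^p$. Write $S$ and $S_n$ for the two matrices and let $U=S+\lambda I$. The expected squared Frobenius norm of $U^{-1/2}(S_n-S)U^{-1/2}$ is at most $\operatorname{tr}(U^{-1}S)/(\lambda n)\le p/(\lambda n)$. Consequently
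$$
E\sup\{|v^T(S_n-S)v|:\ |v|=1,\ v^TSv\le\lambda\}\le2\sqrt{p\lambda/n}.
$$

Finally, take $k=\lfloor2n/\log n\rfloor$ in the planar example. With probability tending to one, some cell $j$ is empty. As $u\downarrow0$, the left side in Theorem 2(II) then tends to $k^{-1/2}\ge\sqrt{\log n/(2n)}$. So that inequality has the optimal order in $n$ in every dimension $p\ge2$.

### 3.2. Weights and scales

Small modifications of the SSCM can be overfitted. Let $n\ge4$ and $N=n^2$, and let $e_0,\dots,e_N$ be orthonormal. Take $F$ uniform on $e_1,\dots,e_N$. Choose a set $J\subset\{1,\dots,N\}$ of size $n$ containing all observed indices, and put
$$
t=e_0+n^{-1/2}\sum_{j\in J}e_j .
$$
Then $|e_j-t|^2$ equals $3-2/\sqrt n$ for $j\in J$, and $3$ for the other $j\ge1$.

Multiply the summands of the SSCM by a radial weight $\omega(|x-t|^2)\in[0,1]$ that vanishes on $[3,\infty)$, in the spirit of Raymaekers and Rousseeuw (2019). The population matrix has norm at most $1/n$, so an analogue of Theorem 2(I) would give an error of order $(\log n)/n$. But the sample matrix takes a value of at least $\omega(3-2/\sqrt n)/3$ in direction $e_0$. This is $1/3$ for hard trimming, and still $2/(3\sqrt n)$ for the Lipschitz weight $\omega(y)=\min\{1,(3-y)_+\}$.

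Coordinatewise scales behave no better. Let $F$ be uniform on the points $e_0+e_j$, $1\le j\le N$, and take $t=0$. Multiply the coordinates $j\notin J\cup\{0\}$ by $n$. In direction $e_0$, the sample SSCM then has the value $1/2$, and the population SSCM at most $1/n$.

These choices are adversarial and say nothing against the usual estimators. They show that Theorem 1 does not follow from boundedness or Lipschitz properties of the summands alone.

## Appendix A. Proofs

Put $q_{t,v}(x)=\{v^Ts(x-t)\}^2\in[0,1]$, where $v$ is always a unit vector. Let $g_1,g_2,\dots$ be independent standard normal. For a bounded family of vectors $(a_i)_{i\le n}$ depending on a parameter, write
$$
w(a_i)=E\sup\Big|\sum_ig_ia_i\Big|,
$$
with the supremum taken over the parameter. This quantity is subadditive and does not increase when coordinates are deleted.

We use four standard facts. For the tools behind the first three, see Vershynin (2018, Chs. 5, 7 and 8).

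**(A)** Suppose a family of vectors of length at most $R$ is the union of $K$ subfamilies. By Gaussian concentration, its $w$ exceeds the largest $w$ of a subfamily by at most $R\sqrt{2\log K}$.

**(B)** Let $\Phi$ be $K$-Lipschitz on a subset of $\mathbb R^2$ containing the origin and all $(a_i,b_i)$, with $\Phi(0,0)=0$. Then
$$
w(\Phi(a_i,b_i))\le2K\{w(a_i)+w(b_i)\}.
$$
This follows from the Sudakov–Fernique comparison with $K\sum_i(g_ia_i+g_{n+i}b_i)$, after adjoining a parameter value at which all $a_i$ and $b_i$ vanish.

**(C)** Let $\mathcal C$ be a class of subsets of $\{1,\dots,n\}$ of VC dimension at most $V$, $V\geq1$, each with at most $j$ elements, $0<j\le n$. The uniform entropy bound for VC classes, Dudley's integral and Gaussian concentration give
$$
E\max_{J\in\mathcal C}\Big(\sum_{i\in J}g_i\Big)^2\le CVj\log(en/j).
$$

**(D)** For real matrices $M_i$ and integers $k\ge1$, the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991) gives
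$$
E\Big\|\sum g_iM_i\Big\|\le C\sqrt k\,\Big\{\operatorname{tr}\Big(\sum M_iM_i^T\Big)^k+\operatorname{tr}\Big(\sum M_i^TM_i\Big)^k\Big\}^{1/(2k)}.
$$

The main step is Lemma 7, which bounds $w(q_{t,v}(x_i))$ for fixed points $x_i$. Lemmas 4 and 5 treat the points that are not too close to $t$, and Lemma 6 treats the nearest neighbours of $t$. All spaces in these lemmas are finite-dimensional. Throughout, $r\in\{1,\dots,n\}$ and $\Lambda=\log(en/r)$.

The first lemma combines the argument of Rudelson (1999) with a rescaling familiar from localized complexities of kernel classes (Mendelson, 2002).

**Lemma 4.** *Fix vectors $\xi_i,\zeta_i$, $i\le n$, of length at most $4$. Let $(a,b)$ range over pairs with $|a|,|b|\le4$, $\sum(\xi_i^Ta)^2\le64r$ and $\sum(\zeta_i^Tb)^2\le64r$. Then*
$$
w\big((\xi_i^Ta)(\zeta_i^Tb)\big)\le C\sqrt{r\Lambda}.
$$

*Proof.* Let $U=\sum\xi_i\xi_i^T+rI$, $V=\sum\zeta_i\zeta_i^T+rI$ and $M_i=U^{-1/2}\xi_i\zeta_i^TV^{-1/2}$. Since $a^TUa\le80r$ and $b^TVb\le80r$, the quantity to be bounded is at most $80r\,E\|\sum g_iM_i\|$.

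The matrix $Q=U^{-1/2}(\sum\xi_i\xi_i^T)U^{-1/2}$ satisfies $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le16n/r$. As $|V^{-1/2}\zeta_i|^2\le16/r$, we have $\sum M_iM_i^T\preceq(16/r)Q$. Thus
$$
\operatorname{tr}\Big(\sum M_iM_i^T\Big)^k\le\Big(\frac{16}r\Big)^k\frac{16n}r,
$$
and likewise for $\sum M_i^TM_i$. Fact (D) with $k=\lceil\Lambda\rceil$ gives $E\|\sum g_iM_i\|\le C\sqrt{\Lambda/r}$. ∎

**Lemma 5.** *Fix $I\subset\{1,\dots,n\}$, vectors $y_i$ with $|y_i|\le1$, and numbers $\eta_i\in[0,1]$, $i\in I$. Put $z_i=\alpha y_i-\eta_ih$. Let $(\alpha,h,v)$ range over parameters with $\alpha\in[0,1]$, $|h|\le1$ and $\sum_{i\in I}\{v^Ts(z_i)\}^2\le r$. If $\varphi:[0,4]\to[-K,K]$ is $K$-Lipschitz, then*
$$
w\big((v^Tz_i)^2\varphi(|z_i|^2)\big)\le CK\sqrt{r\Lambda}.
$$

*Proof.* Both $A_i=v^Tz_i$ and $B_i=|z_i|^2\in[0,4]$ are inner products of a fixed vector with a parameter vector:
$$
A_i=\big\langle(y_i,\eta_i),\,(\alpha v,-h^Tv)\big\rangle,\qquad
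B_i=\big\langle(|y_i|^2,\eta_iy_i,\eta_i^2),\,(\alpha^2,-2\alpha h,|h|^2)\big\rangle .
$$
Taking tensor products gives such a representation for $A_iB_i$. All vectors involved have length at most $4$.

Since $A_i^2=B_i\{v^Ts(z_i)\}^2$, we have $\sum A_i^2\le4r$ and $\sum(A_iB_i)^2\le64r$. Lemma 4, applied to $A_i\cdot A_i$ and to $A_i\cdot A_iB_i$, yields
$$
w(A_i^2)+w(A_i^2B_i)\le C\sqrt{r\Lambda}.
$$

Define $\Phi(a,b)=a\varphi(b/a)$ on the cone $0\le b\le4a$, with $\Phi(0,0)=0$. For $b=au$ and $b'=a'u'$ with $u,u'\in[0,4]$,
$$
|a\varphi(u)-a'\varphi(u')|\le K|a-a'|+Ka'|u-u'|\le5K|a-a'|+K|b-b'| .
$$
So $\Phi$ is $6K$-Lipschitz. As $A_i^2\varphi(B_i)=\Phi(A_i^2,A_i^2B_i)$, fact (B) finishes the proof. ∎

Let $\psi(u)=P(u|g_1|\le1)$ for $u\ge0$. The next lemma uses the identity
$$
v^Ts(z)=\sqrt{\pi/2}\;E\{G^Tv\,\operatorname{sgn}(G^Tz)\} \tag{3}
$$
for a standard normal vector $G$, which is well known from one-bit compressed sensing (Plan and Vershynin, 2013).

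**Lemma 6.** *Fix points $x_1,\dots,x_n$, an integer $\ell\ge0$ and $\theta\in(0,1]$. Put $q_i=q_{t,v}(x_i)$ and $\kappa_i=\psi(|x_i-t|/d)^\ell$. Let $(t,v,d)$ range over parameters with $d>0$ and $\sum\kappa_i\le\theta n$. Then*
$$
w(\kappa_i)+w(q_i\kappa_i)\le C\theta^{1/8}\sqrt{(\ell+1)n}.
$$
*In particular, $\ell=0$ and $\theta=1$ give $w(q_i)\le C\sqrt n$ with no restriction on $(t,v)$.*

*Proof.* Let $G=(G_1,\dots,G_{\ell+2})$ consist of independent standard normal vectors, independent of the $g_i$. Put
$$
\xi=(G_1^Tv)(G_2^Tv),\qquad 
\iota_i=\prod_{k=3}^{\ell+2}1\{|G_k^T(x_i-t)|\le d\},\qquad
f_i=\iota_i\prod_{k=1}^2\operatorname{sgn}G_k^T(x_i-t).
$$
Then $\kappa_i=E_G\iota_i$ and, by (3), $q_i\kappa_i=(\pi/2)E_G(\xi f_i)$.

Let $Y_i=(G_k^Tx_i)_{k\le\ell+2}$, and call a product of intervals in $\mathbb R^{\ell+2}$ a box. Let $M(j)$ be the maximum of $|\sum_{i:Y_i\in B}g_i|$ over boxes $B$ that contain $Y_i$ for at most $j$ indices. This variable does not depend on $(t,v,d)$. Boxes have VC dimension $2(\ell+2)$, so (C), applied conditionally on $G$, gives
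$$
EM(j)^2\le C(\ell+1)j\log(en/j). \tag{4}
$$

Let $N=\sum\iota_i$. The vector $(f_i)$ is a signed sum of the indicator vectors of four boxes, each containing at most $N$ of the $Y_i$. Hence $|\sum g_if_i|\le4M(N)$.

Take $j=\sqrt\theta\,n$. By Markov's inequality, $P_G(N>j)\le\sqrt\theta$. Since $E\xi^2=1$ and $E\xi^4=9$, Hölder's inequality gives
$$
\begin{aligned}
\Big|\sum g_iq_i\kappa_i\Big|
&\le2\pi\,E_G\big[|\xi|M(j)+|\xi|1\{N>j\}M(n)\big]\\
&\le2\pi\big[\{E_GM(j)^2\}^{1/2}+\sqrt3\,\theta^{1/8}\{E_GM(n)^2\}^{1/2}\big].
\end{aligned}
$$
The last expression is free of the parameters. Take its expectation and use (4), together with $\sqrt\theta\log(e/\sqrt\theta)\le C\theta^{1/4}$. This bounds $w(q_i\kappa_i)$. The same argument, with $1$ and $\iota_i$ in place of $\xi$ and $f_i$, bounds $w(\kappa_i)$. ∎

**Lemma 7.** *Fix points $x_1,\dots,x_n$ and put $q_i=q_{t,v}(x_i)$. If $(t,v)$ ranges over all pairs with $\sum q_i\le r$, then*
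$$
w(q_i)\le C\sqrt{r\log(en/r)}.
$$

*Proof.* Let $\tau=r/n$ and $m=\lceil n\tau^5\rceil$, so that $m\le r$. Let $d=d(t)$ be the $m$th smallest of the distances $|x_i-t|$.

*Step 1: the neighbours of $t$.* Define
$$
\chi(u)=\min\Big\{1,\ \frac{\{\psi(u)-\psi(1/3)\}_+}{\psi(1/4)-\psi(1/3)}\Big\}.
$$
This function is Lipschitz, equals $1$ on $[0,1/4]$ and vanishes on $[1/3,\infty)$. For parameters with $d>0$, put $\chi_i=\chi(|x_i-t|/d)$. We claim that
$$
w(q_i\chi_i)\le C\sqrt{r\Lambda}. \tag{5}
$$

Let $\ell=\lceil15\Lambda\rceil$ and define $\kappa_i$ as in Lemma 6. At most $m-1<n\tau^5$ of the points satisfy $|x_i-t|<d$. For the others, $\kappa_i\le\psi(1)^\ell\le\tau^5$, because $\psi(1)<0.69<e^{-1/3}$. So Lemma 6 applies with $\theta=\min\{1,2\tau^5\}$ and gives
$$
w(\kappa_i)+w(q_i\kappa_i)\le C\tau^{5/8}\sqrt{n\Lambda}.
$$

We have $\chi_i=\phi(\kappa_i)$, where
$$
\phi(a)=\min\Big\{1,\ \frac{\{a^{1/\ell}-\psi(1/3)\}_+}{\psi(1/4)-\psi(1/3)}\Big\},\qquad 0\le a\le1 .
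$$
This function is continuous and piecewise smooth, with $|a\phi'(a)|\le C$. It vanishes for $a\le a_0=\psi(1/3)^\ell$. Since $\psi(1/3)>0.997>e^{-1/300}$, we have $1/a_0\le C\tau^{-1/20}$.

On the triangle $0\le b\le a\le1$, the function $\Phi(a,b)=b\phi(a)/a$, with $\Phi(0,0)=0$, therefore has both partial derivatives bounded by $C/a_0$. As $q_i\chi_i=\Phi(\kappa_i,q_i\kappa_i)$, fact (B) gives
$$
w(q_i\chi_i)\le C\tau^{5/8-1/20}\sqrt{n\Lambda}\le C\sqrt{\tau n\Lambda},
$$
which is (5).

*Step 2: few centres suffice.* We use a greedy construction similar to the density nets of Chan et al. (2006). Choose disjoint index sets $J_1,\dots,J_{\lfloor n/m\rfloor}$ of size $m$ one after another. Each is to minimize the diameter of its points among the $m$-subsets of the indices not yet used. Select one point from each set and call it a centre.

Given $t$, let $J$ index $m$ points within distance $d$ of $t$. Their diameter is at most $2d$. Fewer than $m$ indices remain unused, so $J$ meets some $J_k$. For the first such $k$, the set $J$ was available when $J_k$ was chosen, so $J_k$ has diameter at most $2d$. Its centre $c$ thus satisfies
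$$
|t-c|\le3d .
$$

For each centre $c$, order the indices by increasing $|x_i-c|$ and cut them into consecutive blocks of size $m$, the last possibly shorter. Given $t$ and its centre $c$, let $I_0$ be the block containing the last index with $|x_i-c|\le6d$. Let $I_-$ be the union of the earlier blocks and $I_+$ the union of the later ones. Then
$$
|x_i-c|\le6d\quad(i\in I_-),\qquad |x_i-c|>6d\quad(i\in I_+).
$$

There are at most $2(n/m)^2\le2\tau^{-10}$ pairs $(c,I_0)$, and $\sum q_i^2\le r$. By (A), it suffices to prove the lemma for the parameters belonging to one pair. We fix this pair and bound the contributions of the three index sets, ignoring empty ones.

*Step 3: the three index sets.* By the last assertion of Lemma 6, the block $I_0$ contributes at most $C\sqrt m\le C\sqrt r$.

On $I_+$, let $b=\min_{i\in I_+}|x_i-c|$, so that $b>6d$, and put
$$
y_i=s(x_i-c),\qquad \eta_i=\frac b{|x_i-c|},\qquad \alpha=1,\qquad h=\frac{t-c}b .
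$$
The $y_i$ and $\eta_i$ do not depend on $(t,v)$, and $|h|\le1/2$. In the notation of Lemma 5, $z_i=(x_i-t)/|x_i-c|$ and $|z_i|\ge1/2$. Hence $q_i=(v^Tz_i)^2\varphi(|z_i|^2)$ with $\varphi(u)=1/\max\{u,1/4\}$. By Lemma 5, the contribution is at most $C\sqrt{r\Lambda}$.

On $I_-$, parameters with $d=0$ give $x_i=c=t$ and so $q_i=0$. For $d>0$, write $q_i=q_i\chi_i+q_i(1-\chi_i)$. The first part is covered by (5). For the second, let $a=\max_{i\in I_-}|x_i-c|$, so that $a\le6d$, and put
$$
y_i=\frac{x_i-c}a,\qquad \eta_i=1,\qquad \alpha=\frac a{6d},\qquad h=\frac{t-c}{6d},
$$
with $y_i=0$ if $a=0$. Again $y_i$ and $\eta_i$ are fixed, and now $z_i=(x_i-t)/(6d)$. Therefore
$$
q_i(1-\chi_i)=(v^Tz_i)^2\varphi(|z_i|^2),\qquad \varphi(u)=\frac{1-\chi(6\sqrt u)}u,\quad\varphi(0)=0 .
$$
This $\varphi$ vanishes on $[0,1/576]$, so it is bounded and Lipschitz with absolute constants. Lemma 5 again gives $C\sqrt{r\Lambda}$. ∎

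Lemma 7 also holds in an infinite-dimensional $H$. Indeed, any pair $(t,v)$ can be moved into one fixed $(n+2)$-dimensional subspace by a linear isometry that leaves $x_1,\dots,x_n$ in place.

*Proof of Theorem 1.* We first reduce to a countable class. Let $\mathcal Q$ consist of the functions $q_{t,v}$ with $(t,v)$ in a countable dense set of pairs. Every $q_{t,v}$ is a pointwise limit of members of $\mathcal Q$. To see this, choose a unit vector $e\perp v$ and pairs $(t_k,v_k)$ from the dense set with $v_k\to v$ and $|t_k-t-e/k|\le k^{-2}$. Convergence at $x\ne t$ follows from continuity. At $x=t$ the limit is $(v^Te)^2=0=q_{t,v}(t)$.

Write $Fq=\int q\,dF$. For $\lambda\in(0,1]$, let
$$
Z_\lambda=\sup\Big\{\Big|\sum_{i=1}^nq(X_i)-nFq\Big|:\ q\in\mathcal Q,\ Fq\le\lambda\Big\},
$$
with $\sup\emptyset=0$. Every $q$ in this supremum satisfies
$$
\sum_iq(X_i)\le r:=\min\{n,\lceil n\lambda+Z_\lambda\rceil\},
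$$
and $r\ge n\lambda$. Gaussian symmetrization, Lemma 7 applied conditionally on the sample, and Jensen's inequality give
$$
EZ_\lambda\le\sqrt{2\pi}\,E\,w(q(X_i))\le C\sqrt{(n\lambda+EZ_\lambda+1)\log(e/\lambda)} .
$$
Solving for $EZ_\lambda$, we obtain
$$
EZ_\lambda\le C\big\{\sqrt{n\lambda\log(e/\lambda)}+\log(e/\lambda)\big\}.
$$

The functions $\pm(q-Fq)$ are bounded by $1$ and have variance at most $\lambda$. Talagrand's inequality, in the form of Bousquet (2002), states that for $u>0$
$$
P\Big(Z_\lambda>EZ_\lambda+\sqrt{2u(n\lambda+2EZ_\lambda)}+u/3\Big)\le e^{-u}.
$$
Apply it with $\lambda_j=2^{-j}$ and $u_j=\log(2^{j+1}/\delta)\le L(\lambda_j)$, for $j\ge0$. Since $\sum e^{-u_j}=\delta$, there is an event of probability at least $1-\delta$ on which $Z_{\lambda_j}\le Cn\Delta_n(\lambda_j)$ for all $j$. We work on this event.

Fix $(t,v,\lambda)$ and put $\sigma=v^TS(F,t)v$ and $\hat\sigma=v^TS_n(\mathbb X_n,t)v$.

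Suppose first that $\sigma\le\lambda$. Choose $j$ with $\lambda<\lambda_j\le2\lambda$, or $j=0$ if $\lambda=1$. By dominated convergence, the functions in $\mathcal Q$ approximating $q_{t,v}$ eventually have mean at most $\lambda_j$. Passing to the limit gives
$$
|\hat\sigma-\sigma|\le C\Delta_n(\lambda_j)\le\sqrt2\,C\Delta_n(\lambda).
$$

Suppose next that $\hat\sigma\le\lambda<\sigma$, and let $D=\sigma-\hat\sigma$. Apply the first case at level $\sigma$. As $L(\sigma)\le L(\lambda)$ and $\sigma\le\lambda+D$,
$$
D\le C\Delta_n(\sigma)\le C\big\{\Delta_n(\lambda)+\sqrt{DL(\lambda)/n}\big\}.
$$
Solving for $D$ gives $D\le C\Delta_n(\lambda)$. ∎

*Proof of Theorem 2.* Part (I) follows from Theorem 1 by taking the supremum over $v$.

For part (II), let $\varepsilon=\log(en/\delta)/n$, and let $\sigma,\hat\sigma$ be as above. Theorem 1 with $\lambda=\max\{\sigma,1/n\}$ gives
$$
|\hat\sigma-\sigma|\le C(\sqrt{\sigma\varepsilon}+\varepsilon).
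$$
If $\sigma\ge\varepsilon$, use $|\sqrt{\hat\sigma}-\sqrt\sigma|\le|\hat\sigma-\sigma|/\sqrt\sigma$. Otherwise use $|\sqrt{\hat\sigma}-\sqrt\sigma|\le|\hat\sigma-\sigma|^{1/2}$. In both cases the result is at most $C\sqrt\varepsilon$. The statement about eigenvalues follows from the Courant–Fischer formula, since the square root commutes with maxima and minima. ∎

*Proof of Theorem 3.* We may take $\mu=0$. Write $h=t_n$ and $\beta=\|S(F,h)-S(F,0)\|$. Theorem 2(I) at level $\min\{1,\lambda+\beta\}$ gives
$$
\|S_n(\mathbb X_n,h)-S(F,0)\|\le C\big\{\Delta_n(\lambda)+\sqrt{\beta L(\lambda)/n}\big\}+\beta\le C\{\Delta_n(\lambda)+\beta\}.
$$
It remains to bound $\beta$.

We have $|s(x-h)-s(x)|\le2\min\{1,|h|/|x|\}$. By the triangle inequality in $L^2(F)$, the square roots of $v^TS(F,h)v$ and $v^TS(F,0)v$ differ by at most $2\sqrt{b_n}$. Hence $\beta\le4\sqrt{\lambda b_n}+4b_n$.

If $F$ is symmetric, put $\Gamma(x)=s(x)s(x)^T$. Then
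$$
S(F,h)-S(F,0)=\frac12\int\{\Gamma(x-h)+\Gamma(x+h)-2\Gamma(x)\}\,dF(x).
$$
The integrand always has norm at most $4$. The second derivative of $\Gamma$ at $y\ne0$ in direction $h$ has norm at most $C|h|^2/|y|^2$. So for $|x|>2|h|$, the integrand has norm at most $C|h|^2/|x|^2$. Thus $\beta\le Cb_n$. ∎
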